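\documentclass[onecolumn,pre,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}{\mathbf}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tu}{\tilde{\mathbf u}}
\newcommand{\tv}{\tilde{\mathbf v}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Uniform convergence of spectral densities of empirical covariance
matrices for radial ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean eigenvalue density of the empirical covariance matrix of
real $N\times T$ data with a radial probability measure, correlated both
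between variables and in time. Burda, G\"orlich and Wac\l{}aw expressed its
limit as a scale mixture of the Gaussian spectrum. We prove that their formula
approximates the density itself, at finite size and without smoothing. If $N/T$
is bounded above and below, the error at $\lambda>0$ is at most
$KN^{-\eps}/\lambda$, with a small absolute exponent $\eps>0$. The constant $K$
depends neither on the two positive definite correlation matrices nor on the
radial law, which may be singular. As an application we find the tail of the
density for every regularly varying radial law.
\end{abstract}
\maketitle

\section{Introduction}

Correlations in a system with many degrees of freedom are usually inferred from
a sample that is not much longer than the number of variables. Random matrix
theory describes the resulting distortion of the spectrum. Let the real
$N\times T$ matrix $\X$ contain $T$ observations of $N$ variables. Put $r=N/T$,
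$d=NT$ and $\m c=\X\X^\top/T$. We are interested in the mean eigenvalue density
\[
\rho(\lambda)=\frac1N\,\E\sum_{j=1}^N\delta\big(\lambda-\lambda_j(\m c)\big),
\qquad\lambda>0 .
\]

Let $\C$ and $\A$ be positive definite matrices of sizes $N$ and $T$, which
describe the correlations between variables and in time. We call the ensemble
\emph{radial} if $\C^{-1/2}\X\A^{-1/2}$ is almost surely nonzero and its law is
invariant under all rotations of $\mathbb R^d$. Such an ensemble is specified
by $\C$, $\A$ and the law $\mu$ of
\[
s=d^{-1}\Tr\X^\top\C^{-1}\X\A^{-1}.
\]
The class contains the Gaussian ensemble, the multivariate Student ensemble and
the fixed trace ensemble $s\equiv1$.

Denote by $\rho_G$ the limiting Gaussian spectrum for the given $r$ and the
given spectral distributions of $\C$ and $\A$ \cite{bjw,ch}. Its definition is
recalled in Section~\ref{sec:gauss}. The central formula of Burda, G\"orlich and
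Wac\l{}aw \cite{bgw} says that in the limit of large matrices $\rho$ is given by
\begin{equation}\label{mix}
\rho_\mu(\lambda)=\int_0^\infty\rho_G\Big(\frac\lambda s\Big)\frac{\mu(\dd s)}{s}.
\end{equation}
When $\X$ has a density with radial profile $f$, normalized as in \cite{bgw},
the substitution $y=\lambda/s$ gives the original form
\[
\rho_\mu(\lambda)=\frac{d^{d/2}}{\Gamma(d/2)}\lambda^{d/2-1}
\int_0^\infty\rho_G(y)f\Big(\frac{d\lambda}{y}\Big)y^{-d/2}\,\dd y .
\]
In the derivation a kernel of width about $1/N$, integrated against the fixed
trace density, is replaced by a delta function. This width is that of one
eigenvalue spacing. The argument therefore identifies the weak limit of the
spectrum, but it does not exclude oscillations of the density on this or
shorter scales. It also gives no error estimate.

Much has been learned since then about convergence to $\rho_G$ and to related
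laws. There are bounds for distribution functions \cite{gt,chouard} and for
resolvents away from the real axis \cite{deitmar}. There are also local laws
\cite{ky,aek,alt,yang,fmpw}, which hold under boundedness or regularity
assumptions on the covariances and control windows containing many
eigenvalues. None of these estimates determines the density at a point.
Pointwise results are known for complex Hermitian Wigner matrices \cite{ms}.
Local limits have been obtained for uncorrelated complex fixed trace ensembles
\cite{gg,lz}, and uncorrelated power-law ensembles were solved in \cite{av}.
For doubly correlated Gaussian matrices there are exact integral
representations of the density \cite{wwg}. We know of no earlier proof of
uniform convergence of the density for real doubly correlated data, even in the
Gaussian case.

The purpose of this paper is to prove Eq.~(\ref{mix}) as a uniform statement
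about densities.

\begin{theorem}\label{main}
Let $0<r_0\le1$ and $\eps=10^{-5}$. There is a constant $K$, depending only on
$r_0$, with the following property. Let $N,T\ge5$ and $r_0\le N/T\le1/r_0$. Let
$\C$ and $\A$ be any positive definite matrices, and let $\mu$ be any
probability measure on $(0,\infty)$. Then the mean spectral measure of the
radial ensemble has a density $\rho$ on $(0,\infty)$, and
\begin{equation}\label{mainbound}
\lambda\,|\rho(\lambda)-\rho_\mu(\lambda)|\le KN^{-\eps}
\qquad\text{for almost every }\lambda>0 .
\end{equation}
\end{theorem}

The factor $\lambda$ makes the estimate invariant under rescaling of the data.
The matrices $\C$ and $\A$ may be arbitrarily ill conditioned, $\mu$ needs
neither moments nor a density, and $\lambda$ may lie at an edge or a cusp of the
spectrum. We have not tried to optimize $\eps$. An example will show that it
cannot exceed $1/3$.

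The main step of the proof is an approximate conservation law for an averaged
ratio of two characteristic polynomials. The idea of extracting local
information from microscopic loop equations, through differential equations for
such ratios, is taken from Bourgade and Huang \cite{bh}. We do not use their
results. Other borrowed ideas are credited where they occur.

In Section~\ref{sec:radial} the problem is reduced to the fixed trace ensemble.
Sections~\ref{sec:gauss} and \ref{sec:angular} contain a priori estimates that
are uniform in $\C$ and $\A$. In Section~\ref{sec:single} we show that most
nearby eigenvalues feel almost the same external force, which leads to the loop
equation of Section~\ref{sec:loop}. The theorem is proved in
Section~\ref{sec:fixed}. Power-law tails and examples are treated in
Sections~\ref{sec:tails} and \ref{sec:examples}.

\section{Radial measures}\label{sec:radial}

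We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the
operator norm. A radial matrix has the form
$\X=\sqrt{sT}\,\C^{1/2}\x\A^{1/2}$, where $\x$ is uniform on the sphere
$|\x|^2=N$ and independent of $s$. If $\rho_*$ is the density for $s\equiv1$,
whose existence is shown in Lemma~\ref{circle}, then
\begin{equation}\label{reduce}
\lambda\big(\rho-\rho_\mu\big)(\lambda)
=\int\frac\lambda s\,\big(\rho_*-\rho_G\big)\Big(\frac\lambda s\Big)\mu(\dd s).
\end{equation}
Thus it suffices to treat $\rho_*$.

Transposing $\X$ exchanges $\C$ and $\A$ and multiplies the nonzero eigenvalues
by $T/N$, so we may assume $N\le T$. By orthogonal invariance we take
$\m B=\C^{-1}$ and $\m D=\A^{-1}$ diagonal, with entries $B_i$ and $D_t$.
Replacing $\C$ by $\C/\lambda$ moves any $\lambda$ to $1$. It remains to prove
that
\begin{equation}\label{goal}
|\rho_*(1)-\rho_G(1)|\le KN^{-\eps}
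\end{equation}
for all $\C$ and $\A$ such that $1$ is a Lebesgue point of $\rho_*$.

We realize $\x$ as the direction of a matrix $\g$ with independent centered
Gaussian entries of variance $1/T$:
\[
\zeta=|\g|^2-N,\qquad s_g=1+\zeta/N,\qquad \x=\g/\sqrt{s_g}.
\]
The variables $\x$ and $\zeta$ are independent. Consider the singular value
decomposition
\[
\m Y=\C^{1/2}\g\A^{1/2}=\sum_{j=1}^N\sqrt{\lambda_j}\,\m u_j\m v_j^\top ,
\]
with the terms in uniformly random order. The fixed trace eigenvalues are
$\lambda_j^*=\lambda_j/s_g$. We use the microscopic coordinates
\[
\xi_j=N(\lambda_j-1),\qquad \xi_j^*=N(\lambda_j^*-1),\qquad
q_j=\xi_j-\zeta=s_g\xi_j^* .
\]
The points $\xi_j^*$ have intensity $p(\xi)=\rho_*(1+\xi/N)$. We also put
\[
\tu_j=\C^{1/2}\m u_j,\qquad \tv_j=\A^{1/2}\m v_j,\qquad
\omega_j=|\tu_j||\tv_j|,\qquad
\m E_j=\C^{-1/2}\m u_j\m v_j^\top\A^{-1/2}.
\]
Since $\tu_j^\top\x\tv_j=\sqrt{\lambda_j^*}$ and
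$\lambda_j^*\m E_j=\x\tv_j\tu_j^\top\x$, we have
\begin{equation}\label{weights}
\sqrt{\lambda_j^*}\le\|\x\|\,\omega_j,\qquad
\lambda_j^*|\m E_j|\le\|\x\|^2\omega_j .
\end{equation}

Positive constants $K$ and $c$ depend only on $r_0$ and may change from line to
line. A subscript shows any further dependence. We write $a\lesssim b$ for
$|a|\le K(\log N)^Kb$. An event holds \emph{with overwhelming probability}
(w.o.p.) if its complement has probability at most $K_nN^{-n}$ for every $n$.
For example, $\|\g\|\le5/2$ and $|\zeta|\le\log N$ w.o.p., by Gaussian
concentration. Unless stated otherwise, $N$ is large in terms of $r_0$. Two
scales are fixed throughout:
\[
\delta=N^{-1/25},\qquad L=N\delta^3 .
\]

\section{Gaussian spectrum}\label{sec:gauss}

Take the Gaussian ensemble of size $kN\times kT$ with correlation matrices
$\m 1_k\otimes\C$ and $\m 1_k\otimes\A$. We use the following known facts
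\cite[Propositions 1.1, 1.2, 2.2 and Theorem 3.1]{ch}. As $k\to\infty$, its
spectral measure converges weakly, almost surely, to a probability measure
which has a continuous density $\rho_G$ on $(0,\infty)$ and, for $N\le T$, no
atom at zero. Let $G(z)=\int\rho_G(y)(y-z)^{-1}\dd y$. In the open first quadrant
there are holomorphic functions $\alpha(z)$ and $\beta(z)$, with positive
imaginary parts, such that
\begin{equation}\label{dyson}
\alpha=\frac1T\sum_i a_i,\quad \beta=\frac1T\sum_t b_t,\quad
a_i=\frac{-1}{zB_i+\beta},\quad b_t=\frac{-1}{zD_t+\alpha},\quad
1+z^2G(z^2)=-\frac{\alpha\beta}{r}.
\end{equation}
In the notation of \cite{ch}, $\alpha=z\delta(z^2)$ and
$\beta=z\tilde\delta(z^2)$.

The first lemma is an analogue of Biane's regularity estimate for the free
convolution with a semicircle \cite{biane}.

\begin{lemma}\label{holder}
The limit $G(1+i0)=\kappa+i\pi\rho_G(1)$ exists and has modulus at most $K$.
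Moreover $|G(z)-G(1+i0)|\le K|z-1|^{1/3}$ for $\im z>0$, $|z-1|\le1/2$.
\end{lemma}

\begin{proof}
Imaginary parts in (\ref{dyson}) give $\im\alpha\ge T^{-1}\sum|a_i|^2\im\beta$
and $\im\beta\ge T^{-1}\sum|b_t|^2\im\alpha$. Hence
$T^{-2}\sum_{i,t}|a_ib_t|^2\le1$. Put $W=\alpha\beta$, $F_1=T^{-1}\sum a_i^2$ and
$F_2=T^{-1}\sum b_t^2$. By the Cauchy--Schwarz inequality, $W$, $F_1\beta^2$ and
$F_2\alpha^2$ have modulus at most one, and
\[
\re(1-F_1F_2)\ge\frac2{T^2}\sum_{i,t}(\im a_ib_t)^2\ge2(\im W)^2 .
\]
Let a dot denote $z\,\dd/\dd z$. Differentiating (\ref{dyson}) gives
$\dot\alpha+\alpha=F_1(\dot\beta-\beta)$ and
$\dot\beta+\beta=F_2(\dot\alpha-\alpha)$. Therefore
\[
\dot W=2W-\frac{4W+2F_1\beta^2+2F_2\alpha^2}{1-F_1F_2},
\qquad |\dot W|\le\frac6{(\im W)^2}.
\]
As a function of $y=z^2$, $-W$ maps the upper half-plane into itself. The
Schwarz--Pick lemma gives $|\dd W/\dd y|\le|\im W|/\im y$. The two bounds together
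imply $|\dd W/\dd y|\le K(\im y)^{-2/3}$ for $|y|\ge1/2$. Integration along
vertical and horizontal segments finishes the proof.
\end{proof}

By rescaling $\C$, the function $\lambda\rho_G(\lambda)$ is bounded and
$1/3$-H\"older in $\log\lambda$, uniformly in $\C$ and $\A$.

Next we need a rough rate of convergence with the same uniformity. It comes
from an interpolation in the spirit of \cite{guerra,bbh}.

\begin{lemma}\label{global}
With overwhelming probability,
\begin{equation}\label{meso}
\Big|\sum_k\frac1{\xi_k-t-i\delta L}-\kappa-i\pi\rho_G(1)\Big|\le K\delta
\qquad\text{for all real }|t|\le5L .
\end{equation}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{count}
\Big|\E\,\#\{j:\lambda_j>1\}-N\int_1^\infty\rho_G\Big|\le KN^{4/5}.
\end{equation}
By Sylvester's law of inertia, the number being averaged is the number of
positive eigenvalues of
\[
\m M=\begin{pmatrix}-\m B&\g\\ \g^\top&-\m D\end{pmatrix}.
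\]
Let $\R=(\m M-i\eta)^{-1}$ have diagonal blocks $\R_1$ and $\R_2$, and put
$\hat\alpha=T^{-1}\Tr\R_1$ and $\hat\beta=T^{-1}\Tr\R_2$. By the Gaussian
Poincar\'e inequality both have variance at most $KN^{-2}\eta^{-4}$.

Take $\eta=\eta_1=N^{-1/5}$. Replacing $(\m B,\m D)$ by $(b\m B,\m D/b)$ does not
change $\m Y$. As $b\to\infty$, $\im\hat\alpha\to0$ and $\im\hat\beta\to1/\eta$.
As $b\to0$, $\im\hat\alpha\to r/\eta$ and $\im\hat\beta\to0$. We can therefore
choose $b$ so that $\E\im\hat\alpha=\E\im\hat\beta=:a$.

Let $\g_i$ be the $i$th row of $\g$, and let $\R^{(i)}$ be the resolvent with the
index $i$ removed. Schur's formula gives
\[
|R_{ii}|\le\big(\eta+\g_i^\top\im\R_2^{(i)}\g_i\big)^{-1}.
\]
Since $\R_2-\R_2^{(i)}$ has rank at most one, the quadratic form has mean square
distance at most $K/(N\eta^2)$ from $a$. If $a\ge2$, Chebyshev's inequality
would give $a\le\max_i\E|R_{ii}|\le1+K/(N\eta^3)<2$. Hence $a<2$, and so
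\begin{equation}\label{few}
T^{-1}\E\Tr\eta_1^2(\m M^2+\eta_1^2)^{-1}\le4\eta_1 .
\end{equation}

Now form $\m M_\theta$ in the same way from $\m 1_k\otimes\m B$,
$\m 1_k\otimes\m D$ and a $kN\times kT$ matrix of independent centered Gaussian
entries. Their variance is $\theta/(kT)+(1-\theta)/T$ in the $k$ diagonal blocks
and $\theta/(kT)$ elsewhere. Thus $\m M_0$ consists of $k$ independent copies
of $\m M$, and $\m M_1$ belongs to the ensemble that defines $\rho_G$. Put
$\phi(\theta,\eta)=(kT)^{-1}\E\Tr\log(\m M_\theta-i\eta)$. The second derivative
of the trace in the entry $(i,t)$ is $-2(R_{ii}R_{tt}+R_{it}^2)$, where $t$
indexes the second block. Gaussian integration by parts gives
\[
\partial_\theta\phi=\E\Big[\frac1k\sum_l\hat\alpha_l\hat\beta_l
-\frac1{k^2}\sum_{l,l'}\hat\alpha_l\hat\beta_{l'}\Big]
+O\Big(\frac1{N\eta^2}\Big).
\]
Here $\hat\alpha_l$ and $\hat\beta_l$ are the traces over the $l$th copy, divided
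by $T$. Their means do not depend on $l$, and their variances are again at most
$KN^{-2}\eta^{-4}$. So, uniformly in $k$,
\begin{equation}\label{interp}
|\phi(1,\eta)-\phi(0,\eta)|\le K\eta_1\qquad\text{for }\eta\ge\eta_1^2 .
\end{equation}

For real $y$, the function $\log|(y-2i\eta_1)/(y-i\eta_1)|$ is comparable with
$\eta_1^2/(y^2+\eta_1^2)$. Thus the real part of (\ref{interp}) extends
(\ref{few}) to $\m M_1$, with $kT$ in place of $T$ and $K$ in place of $4$. Also
\[
\big|\im\log(y-i\eta_1^2)+\pi\,1_{y\le0}\big|
\le K\eta_1+\frac{K\eta_1^2}{y^2+\eta_1^2}.
\]
The imaginary part of (\ref{interp}) at $\eta=\eta_1^2$ now gives (\ref{count})
as $k\to\infty$.

By rescaling, (\ref{count}) holds at every level $\lambda$. Changing one row of
$\g$ changes the count by at most one. Apply the bounded differences inequality
at the $N$-quantiles of $\rho_G$ and use monotonicity in between. It follows
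that w.o.p.\ the empirical distribution function of the $\lambda_j$ is uniformly
within $KN^{-1/5}=K\delta^5$ of that of $\rho_G$. After integration by parts, the
sum in (\ref{meso}) is within $K\delta$ of $G(1+t/N+i\delta^4)$. It remains to
apply Lemma~\ref{holder}.
\end{proof}

The last estimate of this section adapts the Schur complement bound on
eigenvalue counts of \cite{esy}.

\begin{lemma}\label{crowd}
With overwhelming probability, every unit interval in $[-N/2,N/2]$ contains at
most $K\log^2N$ of the points $\xi_j$.
\end{lemma}

\begin{proof}
By rescaling and a union bound, it is enough to bound the number $n$ of indices
with $|\sqrt{\lambda_j}-1|\le1/N$. Let $\m U$ and $\m V$ have the corresponding
$\tu_j$ and $\tv_j$ as columns. With $z=1+i/N$ and
$\m W=\C^{1/2}\oplus\A^{1/2}$, let now
\[
\R=\begin{pmatrix}-z\m B&\g\\ \g^\top&-z\m D\end{pmatrix}^{-1}
=\m W\begin{pmatrix}-z&\m Y\\ \m Y^\top&-z\end{pmatrix}^{-1}\m W .
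\]
The spectral theorem gives $\im\R_1\ge\frac N4\m U\m U^\top$ and
$\im\R_2\ge\frac N4\m V\m V^\top$.

For $\m Q\ge0$, let $\Tr_k\m Q$ be the sum of all eigenvalues except the $k$
largest. Take $k=\lceil\log^2N\rceil$. If $\m Q$ is independent of $\g_i$, then
\[
\g_i^\top\m Q\g_i\ge\Tr_k\m Q/(2T)
\]
with probability at least $1-e^{-k/16}$. To see this, lower the $k$ largest
eigenvalues to the $k$th one. The new matrix $\m Q'\le\m Q$ satisfies
$\Tr\m Q'\ge\Tr_k\m Q$ and $|\m Q'|^2\le(\Tr\m Q')^2/k$. Then use the inequality
$\mathbb P(T\g_i^\top\m Q'\g_i<\Tr\m Q'-2|\m Q'|\sqrt y)\le e^{-y}$ of
\cite[Lemma 1]{lm}.

We apply this to $\m Q=\im\R_2^{(i)}$, which differs from $\im\R_2$ by a matrix of
rank at most two. By Schur's formula, w.o.p.\
$|R_{ii}|\Tr_{k+2}\im\R_2\le2T$ for all $i\le N$. Summing over $i$ gives
$|\m U|^2\Tr_{k+2}\m V\m V^\top\le K$.

Suppose $n>k+2$. Let $\m P$ project $\mathbb R^n$ onto the orthogonal complement
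of the top $k+2$ right singular vectors of $\m V$. The matrix $\m U^\top\g\m V$
is diagonal with entries $\sqrt{\lambda_j}\ge1/2$. Therefore
\[
(n-k-2)/2\le\Tr\m U^\top\g\m V\m P\le\|\g\|\,|\m U|\,|\m V\m P|\le K .\qedhere
\]
\end{proof}

Since there are only $N$ points in total, a bound of this kind implies
\begin{equation}\label{sum}
\sum_k\frac1{1+|\xi_k-t|}\lesssim1\qquad\text{for }|t|\le N/8 .
\end{equation}

\section{Angular integration}\label{sec:angular}

An event of small probability can still contribute a high narrow peak to a
density. To exclude this we need bounds on the sphere that hold for arbitrarily
short intervals. We obtain them by counting level crossings along random
circles, as in Kane's estimate of Gaussian surface area \cite{kane}.

Call $\x$ \emph{regular} if $\|\x\|\le9$ and every unit interval in $[-N/4,N/4]$
contains at most $K_0\log^2N$ of the points $\xi_k^*$. We choose $K_0$ so large
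that w.o.p.\ the following holds: every point of the sphere that differs from
$\x$ by a matrix of rank at most one and norm at most $2\|\x\|$ is regular. This
is possible by Lemma~\ref{crowd} and the interlacing of singular values. Call an
index $j$ \emph{$\Lambda$-tame} if $\x$ is regular, $|\zeta|\le\log N$ and
$|\m E_j|\le\Lambda$.

\begin{lemma}\label{circle}
Let $I\subset[-N/4,N/4]$ be a Borel set and let $1\le\Lambda\le N$. The mean
number of indices with $\xi_j^*\in I$ is at most $K|I|$. Irregular $\x$ contribute
at most $K_nN^{-n}|I|$ to this mean, for every $n$. Indices that are not
$\Lambda$-tame contribute at most $K|I|/\Lambda$. The weaker bound $KN|I|$ on the
mean holds for all $N,T\ge5$.
\end{lemma}

\begin{proof}
Let $\m n$ be an independent uniform unit vector in $\mathbb R^N$, and put
$\m y=\x^\top\m n$. Let $\m y'$ be uniform among the vectors of length $|\m y|$
orthogonal to $\m y$. Consider the circle
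\[
\x(\theta)=\x+\m n\,(\m y\cos\theta+\m y'\sin\theta-\m y)^\top .
\]
Given $\m n$ and $(1-\m n\m n^\top)\x$, the pair $(\m y,\m y')$ is a uniform
orthogonal frame of fixed length. So the law of $(\x(\theta),\x'(\theta))$ does
not depend on $\theta$.

In an orthonormal basis that starts with $\m n$, only the first row and column of
$\x(\theta)\A\x(\theta)^\top-\lambda\m B$ depend on $\theta$. The determinant is
therefore a trigonometric polynomial of degree at most two. If $\lambda$ is not
an eigenvalue at $\theta=0$, this polynomial has at most four zeros. At each of
them the eigenvalue $\lambda$ has multiplicity at most two, because the
perturbation has rank at most two. By the change of variables formula,
\[
\sum_j\int_0^{2\pi}1_{\xi_j^*(\theta)\in I}\,
|\partial_\theta\lambda_j^*|\,\dd\theta\le8|I|/N .
\]

At $\theta=0$ we have
$\partial_\theta\lambda_j^*=2\sqrt{\lambda_j^*}\,(\m n\cdot\tu_j)(\m y'\cdot\tv_j)$.
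Let $\m P$ project onto the orthogonal complement of $\tv_j$. The average of
$|\m y'\cdot\tv_j|$ over $\m y'$ is at least
$c|\tv_j||\m P\x^\top\m n|/\sqrt T$. Next,
\[
\E_{\m n}\,|\m n\cdot\tu_j|\,|\m P\x^\top\m n|\ge c|\tu_j|\,|\x\m P|/N .
\]
Indeed, replacing $\m n$ by a standard Gaussian vector multiplies the left side
by $N$. The second factor then exceeds $|\x\m P|/2$ with probability at least
$c$, by the Paley--Zygmund inequality. The first is below $c'|\tu_j|$ with
probability at most $c/2$ if $c'$ is small. Finally,
$|\x\m P|^2\ge N-\|\x\|^2$. Combining these facts, for every $\Psi\ge0$ we get
\begin{equation}\label{crofton}
\E\sum_j1_{\xi_j^*\in I}\;\omega_j\sqrt{1-\|\x\|^2/N}\;\Psi(\x)
\le K|I|\;\E\sup_\theta\Psi(\x(\theta)).
\end{equation}

Take first $\Psi=\|\x\|(1-\|\x\|^2/N)^{-1/2}$. By (\ref{weights}), the left side
is at least half of the mean number of points in $I$. Let $\sigma_k$ denote the
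$k$th largest singular value. Then
$N-\|\x(\theta)\|^2\ge\sigma_2(\x(\theta))^2\ge\sigma_3(\x)^2$, so
$\sup_\theta\Psi\le N/\sigma_3(\x)$. Using the inverse Wishart matrix of the
first three rows of $\g$, we find
\[
\E\sigma_3(\x)^{-2}\le\E\sigma_3(\g)^{-2}\le3T/(T-4)\le15 .
\]
This proves the bound $KN|I|$. Multiplying $\Psi$ by the indicator of irregular
matrices and using the Cauchy--Schwarz inequality proves the bound
$K_nN^{-n}|I|$.

Now take $\Psi=1$. For regular $\x$ the square root in (\ref{crofton}) is at least
$1/2$, and (\ref{weights}) gives $\omega_j\ge c\max(1,|\m E_j|)$. Hence regular
$\x$ contribute at most $K|I|$, and at most $K|I|/\Lambda$ of this comes from
$|\m E_j|>\Lambda$. The event $|\zeta|>\log N$ is independent of $\x$, so it
contributes at most $K_nN^{-n}|I|$.
\end{proof}

In particular $\rho_*$ exists. The last assertion of the lemma also proves
(\ref{goal}) for bounded $N$, so we were entitled to assume that $N$ is large.

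\section{Motion of a single eigenvalue}\label{sec:single}

Fix $j$, all singular vectors, and all $\lambda_k$ with $k\ne j$. The matrices
compatible with these data form a \emph{fibre}, parametrized by the value $t$
of $\xi_j$:
\[
\g(t)=\sqrt{1+t/N}\,\m E_j+\sum_{k\ne j}\sqrt{\lambda_k}\,\m E_k,
\qquad\zeta(t)=|\g(t)|^2-N .
\]
The Jacobian of the singular value decomposition is proportional to
$\prod_{k<l}|\lambda_k-\lambda_l|\prod_k\lambda_k^{(T-N-1)/2}$. So the conditional
probability density of $\xi_j$ on the fibre is
\begin{equation}\label{fibre}
f_j(t)\propto e^{-V_j(t)}\prod_{k\ne j}|t-\xi_k|,\qquad
V_j(t)=\frac T2\zeta(t)-\frac{T-N-1}2\log\Big(1+\frac tN\Big).
\end{equation}
We have $\zeta'(t)=\Tr\g(t)\m E_j^\top/(N\sqrt{1+t/N})$, and $\m E_j$ has rank one.
Suppose that $\|\g(t_0)\|\le10$ and $|\m E_j|\le\Lambda$, where $\Lambda\ge1$. Then
for $|t_0|,|t|\le N/2$,
\begin{equation}\label{derivs}
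|\zeta'(t_0)|\le\frac{K\Lambda}N,\qquad|\zeta''(t)|\le\frac{K\Lambda^2}{N^2},
\qquad|V_j'(t_0)|\le K\Lambda,\qquad|V_j''(t)|\le\frac{K\Lambda^2}N .
\end{equation}

The first consequence is that $p$ has little structure far below the eigenvalue
spacing.

\begin{lemma}\label{poisson}
If $0$ is a Lebesgue point of $p$ and $N^{-1/10}\le y\le1$, then
\[
p(0)-\frac1\pi\int\frac{y\,p(\xi)}{\xi^2+y^2}\,\dd\xi\lesssim y^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=y^{-1/3}$. Mark a fibre of the index $j$ if it contains a point $t_0$
at which $j$ is $\Lambda$-tame and $|\xi_j^*|\le1$. Any such point has
$|t_0|\le2+\log N$. On $[-1,1]$ write $p=p_1+p_2$, where $p_1$ comes from the
segments $|t|\le3\log N$ of marked fibres. Only indices that are not
$\Lambda$-tame contribute to $p_2$. So $0\le p_2\le K/\Lambda$ by
Lemma~\ref{circle}.

On a marked segment, $\xi_j^*=\varphi(t)=(t-\zeta(t))/(1+\zeta(t)/N)$. By
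(\ref{derivs}), $\varphi(t)=t-\zeta(t_0)+o(1)$, $\varphi'=1+o(1)$ and
$\varphi''=o(1)$. In particular the image of the segment covers $[-3,3]$.

Let $|\varphi(t)|\le1$. Write $f_j=e^U|P|$, where the polynomial $P$ collects the
factors in (\ref{fibre}) with $|\xi_k-t|\le2$. Regularity at $t_0$ gives
$\deg P\lesssim1$ and (\ref{sum}). Hence $U'\lesssim\Lambda$ within distance one
of $t$. Choose an interval $J$ centered at $t$, with $|J|\le1$ and
$1/|J|\lesssim\Lambda$, on which $U$ varies by at most one. Markov's inequality
for polynomials states that
\[
\sup_J|P'|\le2(\deg P)^2|J|^{-1}\sup_J|P| .
\]
It also implies $\sup_J|P|\lesssim|J|^{-1}\int_J|P|$. Consequently
\[
f_j(t)+|f_j'(t)|\lesssim\Lambda^2\int_Jf_j
\le\Lambda^2\,\mathbb P\big(|\xi_j^*|\le3\mid\text{fibre}\big).
\]
We change variables by $\varphi$, average over the fibres and sum over $j$. By
Lemma~\ref{circle}, $p_1$ has Lipschitz constant $\lesssim\Lambda^2$. The region
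$|\xi|>1$ contributes $O(y)$ to the integral, again by Lemma~\ref{circle} and
because $\int p=N$. The total error is $\lesssim\Lambda^2y+1/\Lambda$.
\end{proof}

The force $-V_j'(\xi_j)$ depends on the singular vectors, and this is why the
loop equations of a correlated ensemble do not close. The next lemma removes the
obstacle. Its proof shows that an eigenvalue with the wrong force would be
exponentially more likely to sit elsewhere. Call $j$ \emph{light} if
$|\m E_j|\le1/\delta$, and \emph{heavy} otherwise. This property is constant
along every fibre.

\begin{lemma}\label{force}
With overwhelming probability, $|V_j'(\xi_j)+\kappa|\le K\delta$ for every light
$j$ with $|\xi_j|\le2L$.
\end{lemma}

\begin{proof}
Fix a fibre of a light index $j$. Let $t_0\in[-2L,2L]$ be a point at which
$\|\g\|\le5/2$ and (\ref{meso}) hold, but $|V_j'(t_0)+\kappa|>K_1\delta$. Put
$\eta=\delta L$ and $U(z)=\sum_{k\ne j}\log|\xi_k-z|$. Omitting one term changes
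the sum in (\ref{meso}) by at most $1/\eta\le\delta$. Hence
\[
U(t_0)\le U(t_0+i\eta),\qquad
\partial_tU(t+i\eta)=-\kappa+O(\delta)\quad\text{for }|t|\le5L .
\]
Let $J$ be the interval of length $\eta$ centered at $t_1=t_0\pm L$. Integrating
term by term and using the imaginary part of (\ref{meso}), we get
\[
\frac1\eta\int_J\big[U(t+i\eta)-U(t)\big]\dd t
\le K\sum_{k\ne j}\frac{\eta^2}{(\xi_k-t_1)^2+\eta^2}\le K\eta .
\]
By (\ref{derivs}), the error in linearizing $V_j$ at $t_0$ is at most
$K\delta^{-2}L^2/N=K\eta$ on $J$. Therefore
\[
\frac1\eta\int_J\log f_j-\log f_j(t_0)
\ge-\big(V_j'(t_0)+\kappa\big)(t_1-t_0)-K\eta .
\]
For the right choice of sign and large $K_1$, this is at least $\eta$. Jensen's
inequality gives $1\ge\int_Jf_j\ge\eta e^\eta f_j(t_0)$. So the set of all such
$t_0$ has conditional probability at most $4Le^{-\eta}$. Since $\eta=N^{21/25}$,
a union bound over $j$ completes the proof.
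\end{proof}

\section{Loop equation}\label{sec:loop}

Let $\Omega$ be the event on which $\|\g\|\le5/2$, $|\zeta|\le\log N$ and the
conclusions of Lemmas~\ref{global}, \ref{crowd} and \ref{force} hold. It has
overwhelming probability. Define
\[
m(a)=\sum_k\frac1{q_k-a}-\kappa,\qquad
\mathcal D_a=\sum_k\frac1{q_k-a}\,\frac\partial{\partial q_k}.
\]
The following identity has the form of the loop equation of a logarithmic gas
\cite{johansson}. Its constant term $\gamma$ is random, and we shall never need
its value.

\begin{lemma}\label{loop}
There is a random variable $\gamma\lesssim1$ with the following property. Let
$\delta\le\tau\le1$, $\tau\le|\im a|\le\delta L$ and $|\re a|\le|\im a|$. Let
$\Phi(q_1,\dots,q_N)$ be smooth, with $\Phi$ and its gradient bounded by $N^K$.
Suppose that on $\Omega$ we have $\Phi\lesssim\Gamma$ and
$\partial\Phi/\partial q_k\lesssim\Gamma/(1+|q_k|)$, where $\Gamma\ge1$. Then
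\begin{equation}\label{loopeq}
\E\Big[\big(m(a)^2+m'(a)+\gamma\big)\Phi-2\mathcal D_a\Phi\Big]
\lesssim\delta\,\Gamma\,\tau^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
For a function $h$ of one real variable put
\[
\mathcal Lh=\sum_jh'(\xi_j)
+\frac12\sum_{j\ne k}\frac{h(\xi_j)-h(\xi_k)}{\xi_j-\xi_k}
+\kappa\sum_jh(\xi_j).
\]
Let $\phi_a(t)=1/(t-\zeta-a)$, where $\zeta$ is treated as a constant. Then
$|\phi_a(\xi_j)|\le K/(\tau+|q_j|)$, and direct computation gives
\begin{equation}\label{Lphi}
\mathcal L\phi_a=-\tfrac12\big(m(a)^2+m'(a)-\kappa^2\big).
\end{equation}
We introduce two cutoffs. The first is a smooth function $0\le\chi\le1$ which
equals one on $[-L,L]$, vanishes outside $[-2L,2L]$, and has $|\chi'|\le2/L$. The
second is
\[
\psi(t)=\min\big(1,\operatorname{dist}(t,\{\xi_k:k\text{ heavy}\})\big),
\]
with the convention $\psi'=0$ at its corners. Put $h=\chi\psi\phi_a$.

\emph{Integration by parts.} For each light $j$, integrate the derivative of
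$h(\xi_j)\Phi f_j$ along the fibre of $j$. The result is zero. Along this fibre
the function $\psi$ does not change, and $\dd q_k/\dd t=1_{k=j}-\zeta'(t)$. The
Vandermonde factor makes all terms integrable. We average and sum over light $j$.
Since $h$ and $h'$ vanish at heavy points, the sums may be extended to all
indices, and the singular terms combine into divided differences. We obtain
\[
\E\Big[\Phi\,\mathcal Lh+\sum_jh(\xi_j)\frac{\partial\Phi}{\partial q_j}\Big]
=\E\sum_{j\text{ light}}(\chi\psi)(\xi_j)
\Big[\big(V_j'(\xi_j)+\kappa\big)+\zeta'(\xi_j)\sum_k\frac\partial{\partial q_k}\Big]
\frac\Phi{q_j-a}.
\]
All integrands here and in (\ref{loopeq}) are bounded by $N^K(1+\|\g\|)$, so the
complement of $\Omega$ is negligible. On $\Omega$ we use Lemma~\ref{force},
Eq.~(\ref{sum}) and $|\zeta'(\xi_j)|\le K/(\delta N)\le K\delta$. They show that
the right side is $\lesssim\delta\Gamma\tau^{-2}$.

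\emph{Removal of $\psi$.} Let $\mathcal B$ be the sum of $1/(1+|q_k|)$ over heavy
$k$ with $|\xi_k|\le3L$. Lemma~\ref{circle} with $\Lambda=1/\delta$ gives
$\E\,1_\Omega\mathcal B\lesssim\delta$. Let $\theta_j=1/(1+|q_j|)$ if
$|\xi_j|\le2L$ and $\xi_j$ is within distance one of a heavy point, and let
$\theta_j=0$ otherwise. By Lemma~\ref{crowd}, $\sum_j\theta_j\lesssim\mathcal B$
on $\Omega$. The function $h_1=\chi(1-\psi)\phi_a$ satisfies
\[
|h_1(\xi_j)|+|h_1'(\xi_j)|\le\frac{K\theta_j}{\tau^2},\qquad
\Big|\frac{h_1(\xi_j)-h_1(\xi_k)}{\xi_j-\xi_k}\Big|
\le\frac{K(\theta_j+\theta_k)}{\tau^2(1+|\xi_j-\xi_k|)}.
\]
By (\ref{sum}), replacing $h$ by $h+h_1=\chi\phi_a$ on the left side costs
$\lesssim\delta\Gamma\tau^{-2}$.

\emph{Removal of $\chi$.} On $\Omega$ and for $|a|\le L/2$, the function
$h_2=(1-\chi)\phi_a$ satisfies $|h_2(t)|\le K/(L+|t|)$ and
$|h_2'(t)|\le K/(L+|t|)^2$. Its divided differences are then bounded by
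$K/[(L+|t|)(L+|t'|)]$. Hence $F(a)=\mathcal Lh_2$ is holomorphic and $\lesssim1$
in this disc. It follows that $F(a)-F(0)\lesssim\delta$ for $|a|\le2\delta L$.
Also $\sum_jh_2(\xi_j)\partial\Phi/\partial q_j\lesssim\Gamma/L$.

Finally, put $\gamma=2F(0)-\kappa^2$ on $\Omega$ and $\gamma=0$ elsewhere. This
variable depends on neither $a$ nor $\Phi$, and (\ref{Lphi}) gives
(\ref{loopeq}).
\end{proof}

The loop equation carries the estimate (\ref{meso}) down to a height of $H$
eigenvalue spacings, where
\[
H=\delta^{-1/100}=N^{1/2500}.
\]

\begin{lemma}\label{local}
$\E\,|\im m(iH)-\pi\rho_G(1)|\lesssim H^{-1/4}$.
\end{lemma}

\begin{proof}
Put $m_1=m(iH)$ and $m_2=m(i\delta L)$. Use (\ref{loopeq}) at these two points,
with $\Phi=\overline{m_1^2-m_2^2}$ and $\Gamma=\tau=1$, and subtract. The
variable $\gamma$ cancels. By (\ref{sum}), the terms containing $m'$ or
$\mathcal D_a\Phi$ are $\lesssim1/H$. Thus $\E|m_1^2-m_2^2|^2\lesssim1/H$. Both
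numbers lie in the upper half-plane, so
$|\im m_1-\im m_2|^2\le|m_1-m_2||m_1+m_2|$. On $\Omega$, Eq.~(\ref{meso}) with
$t=\zeta$ gives $\im m_2=\pi\rho_G(1)+O(\delta)$.
\end{proof}

\section{Fixed trace ensemble}\label{sec:fixed}

It remains to pass through the scale of one eigenvalue spacing, where $m$ is in
general no longer concentrated. We show that its mean nevertheless stays almost
constant.

\begin{lemma}\label{flat}
$\E\,m'(iy)\lesssim H^{-2}$ for $1/H\le y\le H$.
\end{lemma}

\begin{proof}
Let $z=iy_1$, $w=iy_2$ and $h=w-z$, where
\[
1/H\le y_2\le2H^3,\qquad|y_1|\le y_2,\qquad|h|\ge H^{-5}.
\]
Define
\[
\mathcal O=e^{\kappa(z-w)}\prod_k\frac{q_k-z}{q_k-w},\qquad
\langle X\rangle=\E[X\mathcal O],\qquad
u=m(z),\quad v=m(w),\quad\Delta=\frac{v-u}h .
\]
Every factor of $\mathcal O$ has modulus at most one. Primes on $u$ and $v$ denote
derivatives of $m$. We have
\[
\partial_z\mathcal O=-u\mathcal O,\qquad\partial_w\mathcal O=v\mathcal O,\qquad
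\partial_z\Delta=\frac{\Delta-u'}h,\qquad\partial_w\Delta=\frac{v'-\Delta}h .
\]
Since $\Delta=\sum_k(q_k-z)^{-1}(q_k-w)^{-1}$, we also have
\begin{gather*}
\mathcal D_z\mathcal O=(u'-\Delta)\mathcal O,\qquad
\mathcal D_w\mathcal O=(\Delta-v')\mathcal O,\qquad
\mathcal D_zv=-\partial_w\Delta,\qquad\mathcal D_wu=-\partial_z\Delta,\\
\partial_a\mathcal D_a\mathcal O\big|_{a=w}=(\partial_w\Delta-v''/2)\,\mathcal O .
\end{gather*}
Pointwise bounds below are meant on $\Omega$. The integrands are always bounded
by a power of $N$, so the complement of $\Omega$ does not matter.

\emph{Five loop equations.} The left side of (\ref{loopeq}) for
$(a,\Phi)=(z,\mathcal O)$, $(w,\mathcal O)$, $(z,v\mathcal O)$ and
$(w,u\mathcal O)$ is, respectively,
\begin{align*}
\ell_1&=\langle u^2-u'+\gamma+2\Delta\rangle,&
\ell_2&=\langle v^2+3v'+\gamma-2\Delta\rangle,\\
\ell_3&=\langle v(u^2-u'+\gamma+2\Delta)+2\partial_w\Delta\rangle,&
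\ell_4&=\langle u(v^2+3v'+\gamma-2\Delta)+2\partial_z\Delta\rangle .
\end{align*}
Half of its derivative in $a$, at $a=w$ and with $\Phi=\mathcal O$ fixed, is
\[
\ell_5=\langle vv'+v''-\partial_w\Delta\rangle .
\]
Put $\tau=H^{-11}$. If $|y_1|\ge\tau$, Lemma~\ref{loop} applies with
$\Gamma=\tau^{-2}$. For $\ell_5$ we use in addition Cauchy's estimate on the disc
$|a-w|\le y_2/2$. This gives
\begin{equation}\label{ells}
\ell_1,\dots,\ell_5\lesssim\delta\tau^{-5}=H^{-45}\qquad\text{for }|y_1|\ge\tau .
\end{equation}

\emph{A conservation law.} Let $P=\langle v'\rangle$, $Q=\langle\Delta\rangle$ and
$S=\langle uv+\gamma\rangle$. Differentiating under the expectation, we obtain
the exact identities
\begin{align*}
\partial_wP&=\langle v''+vv'\rangle=(P-Q)/h+\ell_5,\\
\partial_wQ&=\langle v'-\Delta+v^2-uv\rangle/h=(Q-2P-S+\ell_2)/h,\\
\partial_zQ&=\langle\Delta-u'+u^2-uv\rangle/h=(\ell_1-Q-S)/h,\\
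\partial_wS&=\langle uv'+uv^2+\gamma v\rangle
=\ell_4+\langle\gamma(v-u)\rangle+2\partial_zP-2\partial_zQ,\\
\partial_zS&=\langle u'v-u^2v-\gamma u\rangle
=-\ell_3+\langle\gamma(v-u)\rangle+2\partial_wQ .
\end{align*}
The unknown term $\langle\gamma(v-u)\rangle$ cancels in the difference of the
last two lines, and
\[
(\partial_w-\partial_z)(S+2P-Q)
=\ell_3+\ell_4+2\partial_wP-3\partial_wQ-\partial_zQ .
\]
In terms of $Z=(S+2P-Q)/h^2$ and $J=(P-Q)/h$, these identities become
\begin{gather}
(\partial_w-\partial_z)Z=\frac{\ell_3+\ell_4+2\ell_5}{h^2}
-\frac{\ell_1+3\ell_2}{h^3},\label{cons}\\
\partial_wJ=Z+\frac{\ell_5}h-\frac{\ell_2}{h^2},\qquad
\partial_wP=J+\ell_5.\label{affine}
\end{gather}

\emph{$Z$ is small.} Fix $y\in[1/H,H]$, $y_1=y-H^{-5}$ and $y_2\in[y,H^2]$. Follow
the path $(z-it,w+it)$ for $0\le t\le H^3$, which stays in the allowed domain. At
its end both points are at distance at least one from the real axis, and
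$|h|\ge2H^3$. So $Z\lesssim H^{-6}$ there, by (\ref{sum}).

Where the moving point $z$ has $|z|\ge\tau$, Eqs.~(\ref{ells}) and (\ref{cons})
show that the derivative of $Z$ along the path is $\lesssim H^{-30}$. The
remaining piece has length $2\tau$, and on it $|h|\ge1/(2H)$. There we write
\[
h^2Z=\E\big[-v\,\partial_z\mathcal O+(\gamma+2v')\mathcal O
-(v\mathcal O+\partial_z\mathcal O)/h\big],
\]
which shows that $Z$ is regular when $z$ crosses the real axis. The product rule
gives
\begin{equation}\label{product}
|\partial_z^n\mathcal O|\le\Big(|\kappa|+\sum_k\frac1{|q_k-w|}\Big)^n\lesssim H^n,
\qquad n=1,2 .
\end{equation}
Moreover $\partial_w\partial_z^n\mathcal O=v\,\partial_z^n\mathcal O$, and $v$,
$v'$, $v''$ are $\lesssim H$, $H^2$, $H^3$. Thus the first derivatives of $Z$ are
$\lesssim H^5$ on this piece, which contributes $\lesssim\tau H^5=H^{-6}$.
Altogether $Z\lesssim H^{-6}$ at the starting point.

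\emph{$P$ is small.} Keep $z=i(y-H^{-5})$ fixed. At $w=iH^2$, Eq.~(\ref{sum}) and
the first inequality in (\ref{product}) give $v\lesssim1$,
$\partial_z\mathcal O\lesssim1$ and $v'\lesssim H^{-2}$. So $P,Q\lesssim H^{-2}$
and $J\lesssim H^{-4}$ at this point. Integrating (\ref{affine}) down to $w=iy$
gives first $J\lesssim H^{-4}$ and then $P\lesssim H^{-2}$ on the whole segment.

Finally, $\mathcal O=1$ when $z=w$. At $w=iy$, Eq.~(\ref{product}) therefore
gives $\mathcal O-1\lesssim H^{-4}$, while $v'\lesssim H^2$. Hence
$P-\E\,m'(iy)\lesssim H^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have $q_k=s_g\xi_k^*$, and $s_g-1\lesssim1/N$ on $\Omega$. So
Lemma~\ref{poisson} gives
\[
\pi\rho_*(1)-\E\im m(i/H)\lesssim H^{-1/3}.
\]
Integrating Lemma~\ref{flat} gives $\E\,m(i/H)-\E\,m(iH)\lesssim1/H$. Together
with Lemma~\ref{local}, we arrive at
\[
\rho_*(1)-\rho_G(1)\lesssim H^{-1/4}=N^{-1/10000}.
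\]
This implies (\ref{goal}), and (\ref{reduce}) gives the theorem.
\end{proof}

A very weak restriction on the conditioning turns (\ref{mainbound}) into
convergence in total variation.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let $\mathcal K$ be the product of
the condition numbers of $\C$ and $\A$. Then
\[
\int_0^\infty|\rho-\rho_\mu|\,\dd\lambda\le KN^{-\eps}\log(N\mathcal K).
\]
\end{corollary}

\begin{proof}
Mixing does not increase the $L^1$ distance, so we may take $s\equiv1$ and
$N\le T$. Let $M=\|\C\|\|\A\|$. Each ordered eigenvalue of $\m Y\m Y^\top$ lies
between $M/\mathcal K$ and $M$ times the corresponding eigenvalue of
$\g\g^\top$. The same holds in the enlarged ensembles that define $\rho_G$. The
Marchenko--Pastur density is at most $K/\sqrt\lambda$ and is supported in
$[0,4]$. Hence $\rho_G$ has mass at most $K/N$ outside
$[M/(N^2\mathcal K),4M]$. Now use $\int|\rho_*-\rho_G|=2\int(\rho_G-\rho_*)_+$
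and integrate (\ref{mainbound}) over this interval.
\end{proof}

\section{Ensembles with power-law tails}\label{sec:tails}

For the Student ensemble with $\nu>0$ degrees of freedom, $s$ is the product of
$s_g$ and an independent variable $\nu/\chi^2_\nu$. Dropping the factor $s_g$ in
(\ref{mix}) gives the spectrum found in \cite{bgw}:
\[
\lambda\rho_\nu(\lambda)=\frac1{\Gamma(\nu/2)}\int_0^\infty
\Big(\frac{\nu y}{2\lambda}\Big)^{\nu/2}e^{-\nu y/2\lambda}\rho_G(y)\,\dd y .
\]
The kernel is Lipschitz in $\log\lambda$, and $\E|\log s_g|\le K/N$.
Theorem~\ref{main} therefore gives
$\lambda|\rho(\lambda)-\rho_\nu(\lambda)|\le K_\nu N^{-\eps}$ almost everywhere.

The tail $\lambda^{-\nu/2-1}$ was obtained in \cite{bgw} from this explicit
kernel. In fact it depends only on the tail of $\mu$, and it is visible in the
density even when $\mu$ is purely atomic.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, suppose that
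$\bar\mu(\lambda)=\mu((\lambda,\infty))$ is regularly varying at infinity with
index $-\nu/2<0$. Let $M=\|\C\|\|\A\|$. Then, for $\lambda$ outside a null set,
\[
\limsup_{\lambda\to\infty}
\Big|\frac{\lambda\rho(\lambda)}{\bar\mu(\lambda)}
-\frac\nu2\int_0^\infty y^{\nu/2}\rho_G(y)\,\dd y\Big|
\le K_\nu M^{\nu/2}N^{-\eps}.
\]
\end{corollary}

\begin{proof}
The density $\rho_G$ vanishes above $KM$, and $\rho_*$ vanishes above $NM$. If $K$
is large, a fixed trace eigenvalue above $KM$ can only come from an irregular
$\x$. So Lemma~\ref{circle} gives $y\rho_*(y)\le K_nN^{-n}$ there. By
(\ref{reduce}) and Theorem~\ref{main},
\[
\lambda|\rho(\lambda)-\rho_\mu(\lambda)|
\le KN^{-\eps}\,\bar\mu\Big(\frac\lambda{2KM}\Big)
+K_nN^{-n}\,\bar\mu\Big(\frac\lambda{2NM}\Big).
\]
Take $n\ge\nu/2+1$. After division by $\bar\mu(\lambda)$, the right side has a
limit of at most $K_\nu M^{\nu/2}N^{-\eps}$.

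By regular variation, the measures $\mu(\lambda\,\cdot)/\bar\mu(\lambda)$ converge
weakly to $\frac\nu2s^{-\nu/2-1}\dd s$ on every half-line $[s_0,\infty)$ with
$s_0>0$. The function $s^{-1}\rho_G(1/s)$ is bounded and continuous, and it
vanishes for small $s$. Hence
$\lambda\rho_\mu(\lambda)/\bar\mu(\lambda)\to\frac\nu2\int y^{\nu/2}\rho_G(y)\,\dd y$.
\end{proof}

\section{Examples}\label{sec:examples}

Consider first the real doubly correlated Wishart ensemble, for which $s=s_g$.
Since $\lambda\rho_G(\lambda)$ is uniformly $1/3$-H\"older in $\log\lambda$, we have
$\lambda|\rho_\mu-\rho_G|\le KN^{-1/3}$. Thus the finite Gaussian ensemble and the
fixed trace ensemble both have densities within $KN^{-\eps}/\lambda$ of $\rho_G$.
This justifies, at the level of densities, the identification of the two
ensembles on which (\ref{mix}) rests. For the matrix $\C$ with two distinct
eigenvalues considered in \cite{bgw}, the estimate is uniform in these eigenvalues
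and in their multiplicities. It holds in particular where the two components of
the spectrum merge.

The second example limits the possible rate. Take $\C=\m 1_N$, $\A=\m 1_T$, $T=2N$
and $s\equiv1$. Then $\rho_\mu=\rho_G$ vanishes above $\lambda_+=(1+\sqrt r)^2$.
By Johnstone's theorem \cite{johnstone}, $N^{2/3}(\max_j\lambda_j-\lambda_+)$
converges in law to a positive multiple of a Tracy--Widom variable, which gives
positive mass to $(0,1)$. The same holds for $\max_j\lambda_j^*$, because $s_g-1$
is of order $1/N$. Hence for large $N$
\[
N\int_{\lambda_+}^{\lambda_++N^{-2/3}}\rho_*(\lambda)\,\dd\lambda\ge c ,
\]
and $\rho_*\ge cN^{-1/3}$ on a subset of positive measure of this interval. The
estimate (\ref{mainbound}) is therefore false for every $\eps>1/3$.

\section{Summary}

For real radial ensembles with comparable dimensions, we have shown that the
mixture formula of \cite{bgw} gives the mean eigenvalue density up to an error
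$KN^{-\eps}/\lambda$. The estimate is uniform in the positive definite correlation
matrices and in the radial law. It implies convergence in total variation when the
logarithms of the condition numbers are $o(N^\eps)$. It also extends the
power-law tail of the Student spectrum to every regularly varying radial law, with
an explicit error bound for the amplitude. The best exponent lies between $10^{-5}$
and $1/3$, and we have not determined it.

\begin{thebibliography}{99}
\bibitem{bjw} Z. Burda, J. Jurkiewicz and B. Wac\l{}aw,
Phys. Rev. E \textbf{71}, 026111 (2005).
\bibitem{ch} R. Couillet and W. Hachem, \emph{Analysis of the limiting spectral
measure of large random matrices of the separable covariance type},
arXiv:1310.8094.
\bibitem{bgw} Z. Burda, A. T. G\"orlich and B. Wac\l{}aw, \emph{Spectral
properties of empirical covariance matrices for data with power-law tails},
Phys. Rev. E \textbf{74}, 041129 (2006).
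\bibitem{gt} F. G\"otze and A. N. Tikhomirov, arXiv:1412.6284.
\bibitem{chouard} C. Chouard, arXiv:2211.13044.
\bibitem{deitmar} B. Deitmar, arXiv:2604.18181.
\bibitem{ky} A. Knowles and J. Yin, arXiv:1410.3516.
\bibitem{aek} J. Alt, L. Erd\H{o}s and T. Kr\"uger, arXiv:1606.07353.
\bibitem{alt} J. Alt, arXiv:1708.08442.
\bibitem{yang} F. Yang, arXiv:1809.04572.
\bibitem{fmpw} Z. Fan, R. Ma, E. Paquette and Z. Wang, arXiv:2602.17960.
\bibitem{ms} A. Maltsev and B. Schlein, \emph{Average density of states for
Hermitian Wigner matrices}, arXiv:1011.5594.
\bibitem{gg} F. G\"otze and M. Gordin, Commun. Math. Phys. \textbf{281}, 203
(2008).
\bibitem{lz} D.-Z. Liu and D.-S. Zhou, Int. Math. Res. Not. \textbf{2011}, 725
(2011).
\bibitem{av} G. Akemann and P. Vivo, arXiv:0806.1861.
\bibitem{wwg} D. Waltner, T. Wirtz and T. Guhr, J. Phys. A \textbf{48}, 175204
(2015).
\bibitem{bh} P. Bourgade and J. Huang, \emph{Loop equations characterize random
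matrix statistics}, arXiv:2607.07617.
\bibitem{biane} P. Biane, Indiana Univ. Math. J. \textbf{46}, 705 (1997).
\bibitem{guerra} F. Guerra and F. L. Toninelli, Commun. Math. Phys.
\textbf{230}, 71 (2002).
\bibitem{bbh} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math.
\textbf{234}, 419 (2023).
\bibitem{esy} L. Erd\H{o}s, B. Schlein and H.-T. Yau, Ann. Probab. \textbf{37},
815 (2009).
\bibitem{lm} B. Laurent and P. Massart, Ann. Statist. \textbf{28}, 1302 (2000).
\bibitem{kane} D. M. Kane, arXiv:0912.2709.
\bibitem{johansson} K. Johansson, Duke Math. J. \textbf{91}, 151 (1998).
\bibitem{johnstone} I. M. Johnstone, Ann. Statist. \textbf{29}, 295 (2001).
\end{thebibliography}

\end{document}
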